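# Online Protocol Selection for Competing Flows: A Counterexample and a Short Proof of a Corrected Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhang et al. proposed OPSBC, a bandit algorithm that assigns protocols to flows sharing a path. Their main theorem states that its total completion time has logarithmic regret against the offline optimum. We show that this theorem cannot be proved at full strength, because it is false. With one link, two protocols of fixed weight and time-varying capacity, every online algorithm has linear worst-case regret. OPSBC has linear regret even at constant capacity. We then give a short proof of a corrected theorem, whose benchmark is the same greedy rule with the best protocol pair known in advance. It assumes bounded weight ratios, a unique best pair whose stronger protocol is never the weaker one, a common bottleneck, and reassignment when a flow finishes. The bound has the original form, with an extra term for flows that join a busy period late; this term cannot be removed. With deterministic weights and at most two flows alive under every schedule, the same assumptions give the original bound against the offline optimum.

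**Index Terms**—Protocol selection, multi-armed bandits, flow completion time, potential functions

## 1 Introduction

When flows share a link, their protocols determine how the bandwidth is split, and hence how long each flow waits. Zhang et al. [1], extending [2], model this split by unknown random protocol weights. Their algorithm, OPSBC, learns the most unequal pair of protocols on each link. It gives the stronger protocol to the shortest flow and the weaker one to all other flows. Their main result, [1, Theorem 4.1], states that on a single path the regret against the offline optimum is

$$O\left(\frac{\epsilon B_{\max}w_{\max}|\mathcal P|M^2\log T}{B_{\min}w_{\min}\eta_{\min}^2}\right). \tag{1}$$

The notation is defined in Sections 2 and 3.

The aim of this work was a simpler proof of that theorem. As stated, however, the theorem is false. We therefore refute it and give a short, self-contained proof of a corrected version.

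### 1.1 Example: Four Equal Flows

Four flows of size 8 arrive together on a link of capacity 1. Two protocols have weights 2 and 1, and bandwidth is split in proportion to weight.

**Favoring the shortest flow.** The favored flow has rate 2/5 and finishes at time 20, when the others have 4 units left. The next has rate 1/2 and finishes at 28, when the others have 2 units left. The last two finish at 31 and 32. The total is **111**.

**Favoring two flows.** Both favored flows have rate 1/3 and finish at time 24, when the others have 4 units left. Favoring one of those gives completions at 30 and 32. The total is **110**.

So the greedy rule is not optimal, even when there is nothing to learn.

### 1.2 Our Contributions

A corrected analysis faces two difficulties.

- **The greedy rule is not optimal.** Its own loss must be separated from the cost of learning.
- **A mistake outlives its slot.** A wrong pair changes the remaining sizes, and through them all later rates and departures in the busy period.

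First, we show that no online algorithm satisfies (1) under the hypotheses of [1] (Theorem 4.1).

Second, we bound the cost of learning (Theorem 4.2). We assume bounded ratios, a unique best pair whose order never inverts, a common bottleneck, and reassignment at completions. One potential function, the rank-weighted distance between two sorted lists of remaining sizes, accounts for all later effects of all mistakes.

Third, under the same assumptions we recover (1) against the offline optimum, for deterministic weights and at most two concurrent flows (Corollary 4.4). We also give weaker bounds on the cost of learning under fewer assumptions (Proposition 4.5).

Finally, Section 5 shows that the change of benchmark and the extra term in Theorem 4.2 are both needed, even at constant capacity. We use no result of [1]. Beyond elementary probability, we need only Hoeffding's inequality.

## 2 Problem Formulation

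We use the single-path model of [1]. Time is divided into slots of length $\epsilon$. We write $t$ for slots and $s$ for continuous time. There are $n$ flows, a path $\mathcal P$ of links, and $M\ge2$ protocols. Each flow arrives at the start of a slot and must transfer its full size on every link. It is *alive* on a link until it has done so there.

Link $l$ has capacity $B_{lt}\in[B_{\min},B_{\max}]$ in slot $t$, with $B_{\min}>0$. The uniform utilization factor of [1] is absorbed into $B_{lt}$. Arrivals, sizes and capacities are arbitrary but fixed in advance.

**Total completion time.** A schedule assigns a protocol to each alive flow on each link. If flow $i$ finishes on link $l$ at time $C_{il}$, the cost is

$$F=\sum_i\max_{l\in\mathcal P}C_{il}.$$

The offline optimum knows all arrivals, sizes, capacities and weight distributions. An online algorithm does not know future capacities. Its *regret* is its expected cost minus that of the offline optimum.

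**Completions inside a slot.** There are three natural conventions for the rest of a slot in which a flow finishes.

- **(C1)** The freed bandwidth is redistributed, and protocols may be reassigned.
- **(C2)** The freed bandwidth is redistributed, but protocols stay fixed.
- **(C3)** All rates stay fixed, and the freed bandwidth is lost.

Our refutation holds under all three. Elsewhere we use (C1) unless we say otherwise.

**Busy periods.** Under (C1) and (C2), a nonempty link works at full capacity, so its total backlog does not depend on the schedule. Neither does the number $T$ of slots up to the last completion. The same is true of the *busy periods*. Each begins when flows arrive at an empty network and ends when the network next empties.

Let $a$ be the largest number of flows that join one busy period strictly after its start. Thus $a=0$ if flows arrive in batches that do not overlap.

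## 3 Online Protocol Selection

### 3.1 The Weight Model

On each link $l$, the vectors $(w_{lt1},\dots,w_{ltM})$ of positive weights are i.i.d. over slots. The largest and smallest expected weights are $w_{\max}$ and $w_{\min}$. If each alive flow $i$ uses protocol $m_i$, then flow $i$ has rate

$$B_{lt}\cdot\frac{w_{ltm_i}}{\sum_{i'\text{ alive}}w_{ltm_{i'}}}. \tag{2}$$

We call the fraction its *share*. For an ordered pair $p=(m,m')$, let

$$\eta_{lt}(p)=w_{ltm'}/w_{ltm},\qquad \bar\eta_l(p)=\mathbb E[\eta_{lt}(p)].$$

All our upper bounds use the following assumption.

**Assumption 1.** *All ratios $\eta_{lt}(p)$ are at most $K$. On each link $l$, a unique pair $p_l^*$ minimizes $\bar\eta_l$.*

For deterministic weights we can take $K=w_{\max}/w_{\min}$. The text of [1] does not define $\eta_{\min}$. We take it to be the usual bandit gap,

$$\eta_{\min}=\min_l\min_{p\ne p_l^*}\big(\bar\eta_l(p)-\bar\eta_l(p_l^*)\big).$$

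It is at most 1, because pairs $(m,m)$ have ratio 1. One could instead read $\eta_{\min}$ as the smallest mean ratio. In all our counterexamples, both readings give $1/2$.

### 3.2 The Algorithm and the Informed Rule

To *use* a pair $(m,m')$ in a slot means to give $m$ to the alive flow with the least remaining size, and $m'$ to the others. This is done at the start of the slot and, under (C1), again at each completion. All ties are broken by a fixed rule.

**OPSBC.** Each link runs separately. In a slot $t$ that starts with at least two alive flows, the link uses the pair $p$ that minimizes the index

$$\hat\eta_{p,N}-\sqrt{\alpha\ln t/N}, \tag{3}$$

and observes $\eta_{lt}(p)$. Here $N$ is the number of earlier observations of $p$, $\hat\eta_{p,N}$ is their mean, and $\alpha$ is a parameter. We read (3) as $-\infty$ when $N=0$. Such a slot is a *mistake* if $p\ne p_l^*$. In other slots the choice has no effect and nothing is observed.

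**The informed rule.** INF uses $p_l^*$ in every slot. Write $\rho_{lt}=\eta_{lt}(p_l^*)$.

**Assumption 2.** *The best pair never inverts: $\rho_{lt}\le1$ for all $l$ and $t$.*

This is automatic for deterministic weights. It ensures that the flow favored by INF stays shortest until the next arrival or completion. So if $k$ alive flows are ranked from longest to shortest, INF gives them the shares

$$u^k=\frac{(\rho,\dots,\rho,1,0,0,\dots)}{1+(k-1)\rho},\qquad \rho=\rho_{lt},$$

where the 1 is in position $k$.

**Lemma 3.1.** *Let $0<\rho\le1$ and $1\le k'\le k$. Then*

*(i) $u_j^{k'}\ge u_j^k$ for all $j\le k'$;*

*(ii) $\sum_j j\,u_j^k-\sum_j j\,u_j^{k'}\ge(k-k')/2$.*

*Proof.* We may assume $k'<k$. For $j\le k'$,

$$u_j^{k'}\ge\frac{\rho}{1+(k'-1)\rho}\ge\frac{\rho}{1+(k-1)\rho}=u_j^k.$$

For (ii),

$$\sum_j j\,u_j^k=\frac{k+\rho k(k-1)/2}{1+(k-1)\rho}=\frac k2+\frac{1}{2\left(\rho+(1-\rho)/k\right)},$$

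and the last term is nondecreasing in $k$. ∎

### 3.3 The Number of Mistakes

Let $Z_l$ be the number of mistakes on link $l$, and put

$$\Lambda=2+M^2\left(1+\frac{4\alpha\ln T+2K^2}{\eta_{\min}^2}\right).$$

The next lemma is the standard confidence-bound argument [3], [4], included for completeness. It uses Hoeffding's inequality [5]: the mean of $N$ i.i.d. variables in $[0,b]$ exceeds its expectation by at least $\delta$ with probability at most $e^{-2N\delta^2/b^2}$. The same bound holds for falling short by at least $\delta$.

**Lemma 3.2.** *Suppose that Assumption 1 holds, that $\rho_{lt}\le b$ for all $t$, and that $\alpha\ge3b^2/2$. Then $\mathbb E[Z_l]\le\Lambda$. For deterministic weights, the term $2K^2$ can be omitted.*

*Proof.* Whether a pair is observed in a slot depends only on earlier slots. Hence its successive observations, continued by independent draws after the last one, are i.i.d.

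Call slot $t$ *unlucky* if $\hat\eta_{p_l^*,N}-\sqrt{\alpha\ln t/N}>\bar\eta_l(p_l^*)$ for some $1\le N<t$. This has probability at most $t\cdot t^{-3}$. So the expected number of unlucky slots is below 2.

Suppose that a pair $p\ne p_l^*$ with $N$ observations is chosen in any other slot. Its index is then at most $\bar\eta_l(p_l^*)$. Therefore

$$N\le4\alpha\ln T/\eta_{\min}^2\qquad\text{or}\qquad\hat\eta_{p,N}\le\bar\eta_l(p)-\eta_{\min}/2.$$

For a given $p$, each value of $N$ occurs at most once. The first alternative covers at most $1+4\alpha\ln T/\eta_{\min}^2$ values. The second covers none if the weights are deterministic. In general, it covers an expected number of at most

$$\sum_{N\ge1}e^{-N\eta_{\min}^2/(2K^2)}\le2K^2/\eta_{\min}^2.$$

Summing over the pairs proves the lemma. ∎

## 4 Performance Guarantees

### 4.1 Regret Against the Offline Optimum

Theorem 4.1 of [1] asserts (1) for flows on one path with i.i.d. weight vectors, provided that

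$$\frac{B_{lt}}{B_{l't}}\le\frac{\hat\eta_l^{\max}}{\hat\eta_{l'}^{\max}}\le\frac{B_{l't}}{B_{lt}}\quad\text{whenever }B_{l't}\ge B_{lt}, \tag{4}$$

where $\hat\eta_l^{\max}=\max_p\bar\eta_l(p)$. Arbitrary capacity sequences are explicitly allowed there. A single link with fixed weights satisfies all these hypotheses.

**Theorem 4.1.** *Let $J$ and $1/\epsilon$ be positive integers, and adopt any of (C1)–(C3). Consider any online algorithm, possibly randomized, even one that knows the weights and all flows in advance. There is an instance with one link, two protocols of fixed weights 2 and 1, capacities in $\{1/9,1\}$, at most three concurrent flows, and $T\le100J/\epsilon$, on which its regret is at least $J/2$.*

**Implications.** On these instances, (1) is $O(\epsilon\log(100J/\epsilon))$. So (1) fails both for long horizons ($J\to\infty$) and for short slots ($\epsilon\to0$), and no change to the algorithm restores it.

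*Proof.* Use $J$ blocks of length 100, and measure time from the start of a block. At time 0, two short flows of size 4 and one long flow of size 9 arrive. The capacity is 1 until time 10. For the rest of the block it is $\beta\in\{1,1/9\}$, chosen by a fresh fair coin.

A block offers at least 20 units of capacity for 17 units of data, and each completion wastes at most one unit. So the blocks do not interact. Let $\theta$ be the time at which the cumulative capacity reaches 17. It equals 17 if $\beta=1$ and 73 otherwise.

*Offline.* If $\beta=1$, favor one short flow and then the other. The completion times are $8,11,\theta$. If $\beta=1/9$, favor both short flows. The completion times are $10,10,\theta$. All these times are slot boundaries, so the convention does not matter. The expected optimal cost of the block is at most $19.5+\mathbb E[\theta]$.

*Online.* No alive flow has more than twice the rate of another. So the long flow receives at most 8 units before both short flows finish. It therefore finishes last, at time $\theta$ or later.

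Let the short flows finish at $C_1\le C_2$, and put $d=\max(10-C_1,0)$. This quantity is determined by the service before time 10, so it is independent of $\beta$.

Suppose $d>0$. The short flows have total share at most 4/5 before $C_1$, and at most 2/3 afterwards. At time 10 the second one therefore still needs at least

$$8-\tfrac45(10-d)-\tfrac23d=\tfrac{2}{15}d$$

units. It receives them at rate at most $2\beta/3$. Hence

$$C_1+C_2\ge20-d+\frac{d}{5\beta}.$$

This also holds when $d=0$. Since $\mathbb E[1/\beta]=5$, the expected cost of the block is at least $20+\mathbb E[\theta]$.

The regret averaged over the coins is thus at least $J/2$. So it is at least $J/2$ for some fixed outcome of the coins. ∎

If completion times are rounded down to slot boundaries, the online cost falls by at most $3\epsilon$ per block. The regret is then still at least $J/4$ for $\epsilon\le1/12$.

### 4.2 The Corrected Bound

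We now compare OPSBC with INF. As in [1], we need one link to determine the completion times.

**Assumption 3.** *In each busy period there is a link $l$ such that, under OPSBC, $C_{il}=\max_{l'}C_{il'}$ for every flow $i$ of that period. The link may depend on the period and on the weights.*

This is automatic for one link. In [1], condition (4) is introduced to obtain a common bottleneck. We assume the bottleneck directly, because (4) does not imply it. Indeed, if all links have the same weight distribution, then (4) holds for all capacities, and different links can be slowest for different flows.

**Theorem 4.2.** *Under (C1) and Assumptions 1–3, with $\alpha\ge3/2$,*

$$\mathbb E[F(\mathrm{OPSBC})]-\mathbb E[F(\mathrm{INF})]\le8\epsilon\,\frac{B_{\max}}{B_{\min}}\,(K+a)\,|\mathcal P|\,\Lambda. \tag{5}$$

**Implications.** Fix $\alpha$. If $\ln T\ge K^2$, or if the weights are deterministic and $T\ge2$, we obtain the bound

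$$O\left(\frac{\epsilon B_{\max}(K+a)|\mathcal P|M^2\log T}{B_{\min}\eta_{\min}^2}\right).$$

This is (1) with $K+a$ in place of $w_{\max}/w_{\min}$. The flow sizes and the number of flows that open a busy period do not appear as factors.

The proof rests on a deterministic lemma. Fix one link and all its weights. Call a run *admissible* if, at every moment, the whole capacity is divided according to (2) and all alive flows except possibly one use the same protocol. Call a slot *irregular* for a run if, during part of it, the run has $k\ge1$ alive flows and their shares, from longest flow to shortest, differ from $u^k$.

**Lemma 4.3.** *Suppose that Assumptions 1 and 2 hold. Let two admissible runs on the same input have $k(s)$ and $k'(s)$ alive flows at time $s$, and $Z$ and $Z'$ irregular slots. Then*

$$\int|k(s)-k'(s)|\,ds\le8\epsilon\,\frac{B_{\max}}{B_{\min}}\,(K+a)(Z+Z').$$

*Proof.* Work within one busy period. Let $x_1\ge x_2\ge\cdots$ and $y_1\ge y_2\ge\cdots$ be the remaining sizes in the two runs, padded with zeros. Let $h\le a$ be the number of flows still to arrive in the period. Define

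$$\Phi=\sum_j(j+h)\,|x_j-y_j|.$$

Then $\Phi\ge0$, and $\Phi=0$ at the start of the period. Between arrivals, $\Phi$ is continuous and piecewise linear.

*Arrivals do not increase $\Phi$.* For $q>0$, let $I(q)$ be the set of ranks $j$ at which exactly one of $x_j,y_j$ exceeds $q$. Then

$$\Phi=\int_0^\infty\sum_{j\in I(q)}(j+h)\,dq.$$

An arrival of size greater than $q$ adds one entry above $q$ to both lists, so it shifts $I(q)$ up by one. Any other arrival leaves $I(q)$ unchanged. In both cases $h$ falls by one, so the integrand does not increase.

*Drift.* The two runs have equal backlog. When it is zero, $\Phi=k=k'=0$. Otherwise, by symmetry, let $k\ge k'\ge1$. Let $B$ be the current capacity, let $v,v'$ be the share vectors in rank order, and let $\sigma_j=\operatorname{sign}(x_j-y_j)$. At all but finitely many times,

$$\dot\Phi=B\sum_j(j+h)\,\sigma_j\,(v'_j-v_j). \tag{6}$$

First evaluate this sum with $u^k,u^{k'}$ in place of $v,v'$. For $j\le k'$, Lemma 3.1(i) gives $u_j^{k'}-u_j^k\ge0$. For $k'<j\le k$, we have $\sigma_j=1$. Later terms vanish. So dropping the signs cannot decrease the sum:

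$$\sum_j(j+h)\,\sigma_j\,(u_j^{k'}-u_j^k)\le\sum_j(j+h)(u_j^{k'}-u_j^k)\le-\frac{k-k'}2.$$

The last step uses Lemma 3.1(ii) and the fact that both vectors sum to 1.

Next we bound the error of this replacement. Each of $v$ and $u^k$ has $k$ positive entries, all at most $\min(1,K/k)$, and all equal except possibly one. If the exceptional entry is $c$, the $\ell_1$ distance from the uniform vector is $2|c-1/k|\le2\min(1,K/k)$. Hence

$$\sum_j(j+h)\,|v_j-u_j^k|\le(k+a)\cdot4\min(1,K/k)\le4(K+a).$$

The same bound holds for $v'$ and $u^{k'}$. Each error is zero outside the irregular slots of its run. So, if $e(s)\in\{0,1,2\}$ counts the runs for which the current slot is irregular, (6) gives

$$\dot\Phi\le-\tfrac12B_{\min}|k-k'|+4B_{\max}(K+a)\,e(s).$$

Integrate over the period, using that $\Phi$ starts at zero, never jumps up, and stays nonnegative. Then sum over the periods and use $\int e(s)\,ds\le\epsilon(Z+Z')$. ∎

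*Proof of Theorem 4.2.* Run OPSBC and INF with the same weights, and mark the quantities of INF by primes. Consider a busy period $Q$, and let $l$ be the link given by Assumption 3. Summing over the flows of $Q$,

$$\sum_i\Big(\max_{l'}C_{il'}-\max_{l'}C'_{il'}\Big)\le\sum_i(C_{il}-C'_{il})=\int_Q(k_l-k'_l)\,ds. \tag{7}$$

The equality holds because each flow contributes 1 to the count from its arrival until its completion on $l$. Therefore

$$F(\mathrm{OPSBC})-F(\mathrm{INF})\le\sum_{l\in\mathcal P}\int|k_l-k'_l|\,ds.$$

Both runs are admissible. INF has no irregular slots, and every irregular slot of OPSBC is a mistake. Apply Lemma 4.3, take expectations, and apply Lemma 3.2 with $b=1$. ∎

### 4.3 Special Case Regret for Two Flows

**Corollary 4.4.** *In addition to the hypotheses of Theorem 4.2, suppose that no schedule ever has more than two flows alive on a link, and that $p_l^*$ minimizes $\eta_{lt}(p)$ in every slot. Then the regret of OPSBC against the offline optimum is at most*

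$$8\epsilon\,\frac{B_{\max}}{B_{\min}}\,K\,|\mathcal P|\,\Lambda.$$

*For deterministic weights, the condition on $p_l^*$ is automatic, and (1) follows for fixed $\alpha$ and $T\ge2$.*

*Proof.* At an arrival, a link holds at most one older flow, whose remaining size is the backlog. So just after each arrival, all schedules have the same sorted sizes. We can therefore run the proof of Lemma 4.3 from each arrival time to the next (or to the end), with $h=0$. This replaces $K+a$ by $K$.

Suppose that such an interval starts with two flows. INF gives the shorter one the share $1/(1+\rho_{lt})$, which is the most that either flow can receive under any schedule. So no schedule has an earlier first departure. The link empties at the same time under all schedules. Hence INF minimizes the number of alive flows on every link at every time.

Now apply (7) with an arbitrary schedule in place of INF. Its count is at least $k'_l$, so the right side is still at most $\int_Q|k_l-k'_l|\,ds$. Conclude as before. ∎

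By Theorem 4.1, "two" cannot be replaced by "three".

### 4.4 Bounds Under Fewer Assumptions

**Proposition 4.5.**

*(i) Under (C2), Theorem 4.2 holds with $\Lambda+2n$ in place of $\Lambda$.*

*(ii) Under (C1) or (C2), suppose only that Assumption 1 holds and that $\alpha\ge3K^2/2$. Let $H$ be the maximum, over busy periods, of the length of the period times its number of flows. Then*

$$\mathbb E[F(\mathrm{OPSBC})]-\mathbb E[F(\mathrm{INF})]\le H|\mathcal P|\Lambda.$$

*Proof.* (i) Both runs remain admissible. On each link, each run gains at most $n$ irregular slots, namely those in which one of its flows finishes.

(ii) In a busy period with no mistake on any link, the two runs coincide. In any other period their costs differ by at most $H$. There are at most $\sum_lZ_l$ such periods. Apply Lemma 3.2 with $b=K$. ∎

## 5 Validation by Exact Instances

Both instances below have one link, constant capacity, fixed weights 2 and 1, and $\epsilon=1$. Thus Assumptions 1–3 hold with $K=2$. Fix any $\alpha\ge3/2$.

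### 5.1 The Benchmark Must Change

Repeat the example of Section 1.1 in $J$ blocks of length 40, under any of (C1)–(C3). Each block has 32 units of data and wastes at most 4, so the blocks do not interact. Lemma 3.2 applies with $40J$ as the bound on the number of slots.

Let $c\le110$ be the optimal cost of one block. Every block costs OPSBC at least $c$, and a block without a mistake costs 111. So the regret of OPSBC is at least $J-\Lambda=J-O(\log J)$, which is linear in $T$.

### 5.2 The Late-Arrival Term Is Needed

Adopt (C1), with capacity 3. Flows of sizes 2 and 5 arrive at time 0, and $a$ flows of size 2 arrive at time 1. Thus $T=\lceil(2a+7)/3\rceil$. Label the protocols so that the first choice of OPSBC is a mistake. At time 1, INF has finished the small flow, while OPSBC has $d\in\{1/2,1\}$ units of it left.

Let R be the run that follows OPSBC until time 1 and the informed rule afterwards. From time 1 on, R and OPSBC start in the same state and see no further arrivals. Lemma 4.3, applied to this remaining instance, gives

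$$\mathbb E[F(\mathrm{OPSBC})]\ge F(\mathrm R)-16\Lambda.$$

Measure service from time 1. Under R, the leftover flow finishes when each other flow has received $g_0=d/2$. The $j$-th new flow finishes when each flow still waiting has received

$$g_j=g_{j-1}+\frac{2-g_{j-1}}2=1+\frac{g_{j-1}}2.$$

By then the link has sent $d+2j+(a+1-j)g_j$ units. The same formulas with $d=0$ describe INF.

Since $g_j$ increases with $d$, each new flow finishes at least $d/3\ge1/6$ later under R. The first small flow also finishes later, and the large flow finishes last, at the same time in both runs. Hence

$$\mathbb E[F(\mathrm{OPSBC})]-F(\mathrm{INF})\ge\frac a6-16\Lambda=\frac a6-O(\log a).$$

On this instance (5) is $O(a\log a)$. Its dependence on $a$ is therefore tight up to a logarithmic factor.

## 6 Related Work

**Protocol selection.** The model and the algorithm are due to Zhang et al. [1], [2]. So is the plan of comparing the learner with a run that knows the weights. The proofs for [1] are in a separate technical report, which we have not seen, so we do not compare arguments line by line. Our counterexamples address the theorem's statement. In the outline in [1, Sections 3.2 and 4.1], the step that fails is the optimality of the greedy rule. Serving the shortest job is optimal when it can receive the whole link [6]. With bounded weight ratios, maximizing its rate need not be optimal.

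**Potential functions for flow time.** Lemma 4.3 uses the amortized method surveyed by Im, Moseley and Pruhs [7]. Its closest precedents are the rank-weighted lags of Edmonds and Pruhs [8] and the integrals over size thresholds of Bansal, Chan and Pruhs [9]; see also [10]. Recent potentials use the optimal cost of a residual or lag instance [11], [12]. Dropping the signs in (6) is a weighted form of the principle that order-preserving, mass-conserving maps are $\ell_1$-nonexpansive [13]. We combine these ideas to compare a policy with a perturbed copy of itself at equal speed, using the offset $h$ to absorb arrivals.

**Learning in queues.** Lemma 3.2 follows Auer, Cesa-Bianchi and Fischer [3] and the treatment in [4]. The cost of learning unknown service parameters has been studied for queues [14], [15] and for completion times [16]. Restarting a comparison whenever the system empties is a familiar device there; see, for example, [14]. In those queueing models a wrong choice loses service, whereas here it only moves service between flows.

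## 7 Discussion and Conclusion

The logarithmic regret bound of [1, Theorem 4.1] is false under its stated hypotheses, and no online algorithm attains it. Under (C1) and Assumptions 1–3, a single potential function gives a bound of the same form against the informed rule, with the factor $K+a$. The change of benchmark and the dependence on $a$ are both necessary.

We have not shown that Assumptions 2 and 3 are necessary for (5); without them we prove only Proposition 4.5(ii). We prove no upper bound on completion time under (C3), and we do not treat non-uniform utilization. Our results do not contradict the improvements over heuristics measured in [1].
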